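# A Near-Quadratic Lower Bound on Fixed-Basis Plans for Predicted-Flow Control Barrier Functions with Non-Control-Affine Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicted-flow control barrier functions (P-CBFs) certify safety with a control plan whose parameters obey a differential equation. Safari and Hoagg recently extended P-CBFs to non-control-affine systems and implemented them with a fixed basis of B-splines. This article determines, up to a logarithm, how large such plans must be in the worst case. For control-affine systems, $O(1/\varepsilon)$ coefficients that depend continuously on a reference keep the predicted flow within $\varepsilon$ of it. For systems with two isolated extremal modes and a quadratic growth condition, every fixed basis needs $\Omega(\varepsilon^{-2}/\ln(1/\varepsilon))$ such coefficients. The bound applies to every bounded update law that starts from a reference-independent state and succeeds along all Krasovskii solutions. Conversely, for Lipschitz dynamics with a compact convex control set, $O(\varepsilon^{-2})$ B-splines suffice. The size drops to $O(1/\varepsilon)$ if the plan may be selected discontinuously or its switching times are parameters. In an example, the same separation governs how closely a certified vehicle can approach the terrain.

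## I. Introduction

Control barrier functions enforce safety through a pointwise constraint on the control [1], and backup methods keep this constraint feasible by predicting the flow under a backup controller [2]. Trajectory-space methods [3] and P-CBFs [4] make the plan itself a state of the controller. In [5], Safari and Hoagg give a P-CBF method for non-control-affine systems. One always-feasible convex program determines the rates of the plan parameters and of a time shift. The implemented plan is a convex combination of control values with fixed basis functions, as in the control-affine case. The number of parameters sets the size of the program, and [5] does not address how many are needed.

A non-control-affine system may have to alternate between two controls while avoiding the values between them. Pulse-width modulation with period $\ell$ and transition time $h$ has error of order $\ell+h/\ell$, which is at best of order $\sqrt h$. A square-root estimate also appears in the discretization of nonconvex differential inclusions [6]. Later work obtained first-order estimates [7], [8], notably by sum-up rounding. These results suggest that non-affine dynamics cost only a constant factor in plan size. However, rounding makes discrete choices, whereas a P-CBF obtains its plan from a differential equation.

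Continuity is known to restrict approximation. The Borsuk–Ulam argument of [9] shows that continuously encoding a family of essential dimension $M$ takes at least about $M$ parameters, and [10] shows that discontinuously chosen network weights can do better. In the present problem, this dimension count gives only $\Omega(1/\varepsilon)$. Topological results on safety [11], [12] concern the existence of a feedback or barrier function rather than the size of a plan.

This article shows that first-order accuracy is unavailable to continuous plan updates with any fixed basis. Table I summarizes the results. The lower bounds are the main contribution, and the upper bounds adapt classical constructions to show that they are sharp or nearly so.

**Table I.** Parameters needed for error $\varepsilon$. Lower bounds require Assumption 1, and the third row requires Assumption 2.

| Dynamics | Plan | Selection | Parameters |
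|---|---|---|---|
| Control affine | B-splines | Continuous | $O(\varepsilon^{-1})$ |
| Non-affine | Best fixed basis | Continuous | $\Omega(\varepsilon^{-2}/\ln\varepsilon^{-1})$ and $O(\varepsilon^{-2})$ |
| Non-affine | Best convex-combination plan | Continuous | Exact order $\varepsilon^{-2}$ |
| Non-affine | Best convex-combination plan | Arbitrary | $O(\varepsilon^{-1})$ |
| Non-affine | Movable switching times | Continuous | Exact order $\varepsilon^{-1}$ |

The main step is a bound on the topological size of a family of nearly two-valued functions in an arbitrary linear space. We prove it by estimating the Morse index of a double-well energy. Bounding min-max levels through eigenvalue counts is an idea from critical point theory [13]. To handle arbitrary bases, we combine it with the outlier removal of Dunagan and Vempala [14].

## II. Preliminaries

Let $S^M\subset\mathbb R^{M+1}$ be the unit sphere, and let $\operatorname{sat}$ be the projection of $\mathbb R$ onto $[-1,1]$. For a compact interval $I$, let $\langle\cdot\rangle$ denote the mean over $I$, and let $|G|\triangleq\langle 1_G\rangle$.

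The *genus* $\operatorname{gen}X$ of a closed set $X=-X\subseteq S^M$ is the least $g$ for which there is a continuous odd map $X\to\mathbb R^g\setminus\{0\}$. The Borsuk–Ulam theorem states that $\operatorname{gen}S^M=M+1$. A continuous odd map $X\to\mathbb R^g$ extends to one on $S^M$, by taking the odd part of a Tietze extension.

We also use a standard fact, obtained from $q+1$ diagonal shifts of a cubical grid.

**(F)** A compact subset of $\mathbb R^q$ is covered by the interiors of finitely many compact sets that meet it, have arbitrarily small diameter, and split into $q+1$ classes of pairwise disjoint sets.

The first lemma will let us freeze the parameters that enter a plan nonlinearly.

**Lemma 1.** Let $Z\colon S^M\to\mathbb R^q$ be continuous. Assume that for all $z\in\mathbb R^q$, the set $X_z\triangleq\{\nu: Z(\nu)=Z(-\nu)=z\}$ has genus at most $g$. Then $M+1\le q+(q+1)g$.

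*Proof.* We may take $g$ to be an integer. Let $X\triangleq\{\nu:Z(\nu)=Z(-\nu)\}$. For $z\in Z(X)$, choose a continuous odd $\Phi_z\colon S^M\to\mathbb R^g$ without zeros on $X_z$. By compactness, $\Phi_z$ has no zeros on $X\cap Z^{-1}(N_z)$ for some open neighborhood $N_z$ of $z$.

Apply (F) to $Z(X)$, with sets so small that each lies in some $N_z$. Within one class, the preimages in $X$ are closed, symmetric, and disjoint. Hence the corresponding maps $\Phi_z$ can be joined and extended to one odd map $S^M\to\mathbb R^g$ without zeros on those preimages. These $q+1$ maps and $\nu\mapsto Z(\nu)-Z(-\nu)$ have no common zero. The Borsuk–Ulam theorem gives the result. ∎

The second lemma is a standard consequence of Morse theory.

**Lemma 2.** Let $V$ be a Euclidean space, and let $F\colon V\times V\to\mathbb R$ be smooth with $F(s,\tilde s)=F(\tilde s,s)$ and $F(s,s)\ge0$. Assume that $\{F\le0\}$ is compact and that the Hessian of $F$ has at most $k$ nonpositive eigenvalues at each point of this set. Let $X=-X\subseteq S^M$ be closed. If $\nu\mapsto s_\nu\in V$ is continuous on $X$ and $F(s_\nu,s_{-\nu})<0$ for all $\nu\in X$, then $\operatorname{gen}X\le k+1$.

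*Proof.* We may take $k$ to be an integer. Exchanging the two arguments acts freely on the open set $\{F<0\}$. Let $Q$ be the quotient manifold, and choose $c>0$ such that $F(s_\nu,s_{-\nu})\le-4c$ on $X$.

By [15, Cor. 6.8], there is a Morse function $\tilde F$ on $Q$ with $|\tilde F-F|<c$ that is arbitrarily $C^2$-close to $F$ on the compact set $\{F\le-c\}$. We can therefore ensure that its critical points in that set have index at most $k$. For a regular value $c'\in(-3c,-2c)$, the set $Q'\triangleq\{\tilde F\le c'\}$ is a compact subset of $\{F\le-c\}$ and contains the image of $X$.

By [15, §3], $Q'$ has the homotopy type of a CW complex of dimension at most $k$. Thus the classifying map of its double cover deforms into $\mathbb{RP}^k$, and the double cover maps equivariantly to $S^k$. Composing with $\nu\mapsto(s_\nu,s_{-\nu})$ gives an odd map $X\to S^k$. ∎

## III. Problem Formulation

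Consider $\dot x=f(x,u)$ with $u\in\mathcal U$, where $\mathcal U\subset\mathbb R^m$ is compact and convex, and $f\colon\mathbb R^n\times\mathcal U\to\mathbb R^n$ is bounded and Lipschitz. A continuously differentiable $f$ has these properties after modification outside a compact operating region.

We use the architecture of [5]. The planning control is

$$\pi(\tau,x;\theta)\triangleq[1-\xi(\tau)]u_{\rm p}(\tau;\theta)+\xi(\tau)u_{\rm b}(x).\tag{1}$$

The plan $u_{\rm p}\colon[0,\infty)\times\mathbb R^d\to\mathbb R^m$ is continuous and takes values in $\mathcal U$ when $\theta$ belongs to a set $\Theta$. The backup control $u_{\rm b}\colon\mathbb R^n\to\mathcal U$ is Lipschitz. The blend $\xi\colon[0,\infty)\to[0,1]$ is continuous, equals $0$ on $[0,T-\delta]$, and equals $1$ on $[T,\infty)$.

The augmented state $\bar x\triangleq(x,\theta,\gamma)\in\mathbb R^{\bar n}$ is *admissible* if $\theta\in\Theta$ and $\gamma\ge0$. Its predicted flow $\phi(\cdot;\bar x)$ solves $\partial_\tau\phi=f(\phi,\pi(\tau,\phi;\theta))$ with $\phi(\gamma;\bar x)=x$. The closed loop is

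$$\dot x=f(x,\pi(\gamma,x;\theta)),\qquad(\dot\theta,\dot\gamma)=v.\tag{2}$$

At inadmissible states, we define (2) by replacing $\gamma$ with $\max\{\gamma,0\}$ and projecting $\pi$ onto $\mathcal U$. Given a safe set $\mathcal C_{\rm s}$ and a backup set $\mathcal C_{\rm b}$, the certified set $\Psi$ consists of the admissible states whose predicted flow lies in $\mathcal C_{\rm s}$ on $[\gamma,\gamma+T]$ and ends in $\mathcal C_{\rm b}$.

**Definition 1.** A plan has $d_{\rm a}$ *amplitude parameters* and $d_{\rm s}$ *shape parameters* if $\theta=(a,\zeta)\in\mathbb R^{d_{\rm a}}\times\mathbb R^{d_{\rm s}}$ and $u_{\rm p}$ is affine in $a$. It has a *fixed basis* if $d_{\rm s}=0$. It is a *convex-combination plan with $p$ terms* if

$$u_{\rm p}(\tau;\theta)=\sum_{i=1}^p\theta_i\beta_i(\tau),\qquad\Theta\subseteq\mathcal U^p,$$

where the $\beta_i$ are continuous, nonnegative, and sum to one.

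Convex-combination plans are those of [5, Example 1]. Any plan at all can be regarded as having $d_{\rm a}=0$ and $d_{\rm s}=d$.

Fix $x_*\in\mathbb R^n$ and a look-ahead $H\in(0,T-\delta]$. The set of *references* $\mathcal Y$ consists of the solutions on $[0,H]$ of

$$\dot y\in\operatorname{co}f(y,\mathcal U),\qquad y(0)=x_*.$$

It is compact in the uniform metric and is the closure of the set of system trajectories from $x_*$. All references stay in the closed ball $\mathcal R$ with center $x_*$ and radius $H\sup\|f\|$. Define

$$e_1(\bar x,y)\triangleq\frac1H\int_0^H\|\phi(\gamma+t;\bar x)-y(t)\|\,{\rm d}t,$$

and let $e_\infty(\bar x,y)$ be the maximum of the same integrand. A quadratic tracking cost over the look-ahead is at least $He_1^2$, and certifying an $\varepsilon$-tube around $y$ requires $e_\infty\le\varepsilon$. We prove lower bounds for $e_1$ and upper bounds for $e_\infty$.

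**Problem 1.** Determine how many parameters are needed to achieve error $\varepsilon$ for every reference, when $\bar x$ depends continuously on the reference or is produced by (2).

The lower bounds concern systems whose convexified velocity set has an exposed edge that is attained only at its endpoints.

**Assumption 1.** There are Lipschitz maps $u_\pm\colon\mathcal R\to\mathcal U$ and $\lambda\colon\mathcal R\to\mathbb R^n$ such that $f(x,u_+(x))\ne f(x,u_-(x))$ on $\mathcal R$ and, for both signs and all $(x,u)\in\mathcal R\times\mathcal U$,

$$\lambda(x)^\top[f(x,u)-f(x,u_\pm(x))]\ge\varrho(x,u)^2,\tag{3}$$

where $\varrho(x,u)\triangleq\operatorname{dist}(u,\{u_-(x),u_+(x)\})$.

For instance, suppose that $f$ is $C^2$ and that some $\lambda_*^\top f(x_*,\cdot)$ has exactly two minimizers, which are interior, are nondegenerate, and give different velocities. The gradient in $\lambda$ of the difference between the two local minimum values is then nonzero. The implicit function theorem and a rescaling of $\lambda$ give Assumption 1 for small $H$.

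A stronger condition describes two modes on opposite control limits.

**Assumption 2.** Assumption 1 holds, the left side of (3) is also at least $\varrho(x,u)$, and there is an affine function $\Lambda$ with $\Lambda(\mathcal U)\subseteq[-1,1]$ and $\Lambda(u_\pm(x))=\pm1$ on $\mathcal R$.

**Example 1.** A car with front-wheel speed $x_3$ and heading $x_4$ has

$$f(x,u)=(x_3\cos u_2\cos x_4,\ x_3\cos u_2\sin x_4,\ u_1,\ x_3\sin u_2).$$

Let $\mathcal U=[-2,2]\times[-1,1]$. For $\lambda=(\cos x_4,\sin x_4,1,0)$, we have $\lambda^\top f=x_3\cos u_2+u_1$. Also, $\cos u_2-\cos1\ge(1-\cos1)(1-|u_2|)$. Hence, at positive speed and for small $H$, Assumption 2 holds with a multiple of $\lambda$, with $u_\pm=(-2,\pm1)$, and with $\Lambda(u)=u_2$. The car simulated in [5] uses rear-wheel speed. Its velocity sets are convex, so our lower bounds do not apply to it. △

Under Assumption 1, write $f(x,u_\pm(x))=g_0(x)\pm g_1(x)$. Let $\mathcal Y_2\subseteq\mathcal Y$ be the compact set of solutions of

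$$\dot y=g_0(y)+\sigma(t)g_1(y),\qquad y(0)=x_*,\tag{4}$$

with measurable $\sigma\colon[0,H]\to[-1,1]$. The next definition lets us treat continuous selections and discontinuous feedback together.

**Definition 2.** A set $\Gamma\subseteq\mathcal Y_2\times\mathbb R^{\bar n}$ is a *regular selection* if every open set containing $\Gamma$ contains the graph of a continuous map $\mathcal Y_2\to\mathbb R^{\bar n}$. It is *$\varepsilon$-accurate* if, for all $(y,\bar x)\in\Gamma$, the state $\bar x$ is admissible and $e_1(\bar x,y)\le\varepsilon$.

In particular, the graph of a continuous map is a regular selection.

## IV. Lower Bound on the Plan Size

### A. Families of Nearly Two-Valued Functions

The first result discards the times at which a function space has unusually fine resolution. It is a regularized form of the outlier removal in [14].

**Lemma 3.** Let $b\colon I\to\mathbb R^D$ be continuous with linearly independent components, and let $\alpha,\eta>0$. There is a closed set $G\subseteq I$ with $|I\setminus G|\le\alpha$ such that $S\triangleq\langle(1_G+\eta)bb^\top\rangle$ satisfies

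$$b(t)^\top S^{-1}b(t)\le L\triangleq\frac D\alpha\ln\Big(1+\frac1\eta\Big)\quad\text{for all }t\in G.\tag{5}$$

*Proof.* Let $G_0\triangleq I$, and define

$$S_j\triangleq\langle(1_{G_j}+\eta)bb^\top\rangle,\qquad G_{j+1}\triangleq\{t\in G_j:b(t)^\top S_j^{-1}b(t)\le L\}.$$

Concavity of $\ln\det$ gives

$$\ln\det S_{j+1}-\ln\det S_j\le\operatorname{tr}\big[S_j^{-1}(S_{j+1}-S_j)\big]\le-L|G_j\setminus G_{j+1}|.$$

Since $\eta\langle bb^\top\rangle\preceq S_j\preceq(1+\eta)\langle bb^\top\rangle$, the total decrease of $\ln\det S_j$ is at most $D\ln(1+1/\eta)$. Thus $G\triangleq\bigcap_jG_j$ satisfies $|I\setminus G|\le\alpha$. Finally, $S_j\to S$, which gives (5). ∎

In the next two lemmas, $X=-X\subseteq S^M$ is closed, and $\nu\mapsto s_\nu\in C(I)$ is a continuous map on $X$ with

$$\langle|s_\nu-s_{-\nu}|\rangle\ge\tfrac14\quad\text{for all }\nu\in X.\tag{6}$$

Let $W(s)\triangleq(1-s^2)^2$. The following estimate is the main step, and it places no condition on the linear space.

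**Lemma 4.** Let $0<\eta\le2^{-11}$. If all $s_\nu$ lie in a linear space $V$ of dimension $D$ and satisfy $\langle W(s_\nu)\rangle\le\eta$, then

$$\operatorname{gen}X\le1+2^{24}\eta D\ln(1+1/\eta).$$

*Proof.* Let $b$ be a basis of $V$, and take $G,S,L$ from Lemma 3 with $\alpha=1/512$. Let $\kappa\triangleq512\eta\le1/4$. On $V\times V$, define

$$E\triangleq\langle1_G[W(s)+W(\tilde s)]\rangle,\qquad F\triangleq E+\frac\eta2\langle s^2+\tilde s^2\rangle-\kappa\langle1_G(s-\tilde s)^2\rangle.$$

The polynomial $F$ is symmetric and is nonnegative on the diagonal. We verify the other hypotheses of Lemma 2.

First, $\langle s_\nu^2\rangle\le1+\sqrt\eta\le2$. The Cauchy–Schwarz inequality gives $\langle1_{I\setminus G}|s_\nu-s_{-\nu}|\rangle\le\sqrt{8\alpha}=1/8$. Together with (6), this implies $\langle1_G(s_\nu-s_{-\nu})^2\rangle\ge1/64$. Hence

$$F(s_\nu,s_{-\nu})\le2\eta+2\eta-\kappa/64<0.$$

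Next, the inequality $s^2\le5/4+W(s)$ implies $\langle1_G(s-\tilde s)^2\rangle\le5+2E$. Therefore

$$F\ge\frac E2-5\kappa+\frac\eta2\langle s^2+\tilde s^2\rangle.$$

It follows that $\{F\le0\}$ is compact and that $E\le10\kappa$ on this set.

Finally, $W''(s)=8-12(1-s^2)\ge2-6W(s)$, and $2\kappa(r-\tilde r)^2\le r^2+\tilde r^2$ for all real $r,\tilde r$. In the basis $b$, these inequalities give

$$\nabla^2F\succeq\operatorname{diag}(S-6Q_s,\ S-6Q_{\tilde s}),\qquad Q_s\triangleq\langle1_GW(s)bb^\top\rangle\succeq0.$$

The number of nonpositive eigenvalues of $S-6Q_s$ equals the number of eigenvalues of $6S^{-1/2}Q_sS^{-1/2}$ that are at least one. By (5), this number is at most

$$6\operatorname{tr}(S^{-1}Q_s)=6\langle1_GW(s)\,b^\top S^{-1}b\rangle\le6L\langle1_GW(s)\rangle.$$

Thus, on $\{F\le0\}$, the number of nonpositive eigenvalues of $\nabla^2F$ is at most $6LE\le60L\kappa\le2^{24}\eta D\ln(1+1/\eta)$. Lemma 2 completes the proof. ∎

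For convex combinations, a direct argument avoids the logarithm.

**Lemma 5.** Let $b_0,\ldots,b_p\in C(I)$ satisfy $b_1,\ldots,b_p\ge0$ and $|b_0|+\sum_{i=1}^pb_i\le1$. Assume that $s_\nu=b_0+\sum_{i=1}^pa_i(\nu)b_i$ with continuous $a_i\colon X\to[-1,1]$. If $\langle1-|s_\nu|\rangle\le\eta<1/16$ on $X$, then $\operatorname{gen}X\le1+64\eta p$.

*Proof.* The hypotheses imply

$$\sum_{i=1}^p\langle b_i\rangle(1-|a_i(\nu)|)\le\eta.\tag{7}$$

Call $i\ge1$ *heavy* if $\langle b_i\rangle\ge1/(16p)$, and let $A(\nu)$ be the vector of the numbers $\operatorname{sat}(2a_i(\nu))$ over heavy $i$. By (7), at most $k\triangleq\lfloor32\eta p\rfloor$ entries of $A(\nu)$ differ from $\pm1$.

Suppose that $A(\nu)=A(-\nu)$. For each heavy $i$, the numbers $a_i(\pm\nu)$ then have the same sign, so

$$|a_i(\nu)-a_i(-\nu)|\le(1-|a_i(\nu)|)+(1-|a_i(-\nu)|).$$

The other indices have total weight at most $1/16$. Thus $\langle|s_\nu-s_{-\nu}|\rangle\le2\eta+1/8$, which contradicts (6).

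Hence $A(\nu)-A(-\nu)$ is odd and nowhere zero. Its values lie in a finite union of linear subspaces of dimension at most $2k+1$. A generic linear map to $\mathbb R^{2k+1}$ is injective on each of them, so $\operatorname{gen}X\le2k+1$. ∎

### B. A Sphere of References

Let Assumption 1 hold. In the rest of this section, constants depend only on $f$, $\mathcal U$, $x_*$, $H$, $u_{\rm b}$, and the maps in the assumptions. They do not depend on the plan, on $T$, or on $\xi$.

Let $M$ be a positive integer. For $\nu=(\nu_0,\ldots,\nu_M)\in S^M$, the polynomial $P_\nu(j)\triangleq\sum_i\nu_ij^i$ has at most $M$ zeros. Thus the $M$th largest of $|P_\nu(1)|,\ldots,|P_\nu(2M)|$, denoted by $m_\nu$, is positive. The numbers

$$\mu_j(\nu)\triangleq\operatorname{sat}(P_\nu(j)/m_\nu),\qquad j=1,\ldots,2M,$$

are continuous and odd in $\nu$, and at least $M$ of them equal $\pm1$.

Divide $I\triangleq[H/3,2H/3]$ into $2M$ blocks of length $\ell\triangleq H/(6M)$. Let $\sigma_\nu(t)\triangleq\mu_j(\nu)\sin(2\pi t/\ell)$ on block $j$, and let $\sigma_\nu\triangleq0$ outside $I$. Then $\sigma_\nu$ is $O(M)$-Lipschitz, and

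$$\sigma_{-\nu}=-\sigma_\nu,\qquad|\sigma_\nu|\le1,\qquad\langle\sigma_\nu^2\rangle\ge\tfrac14.\tag{8}$$

Let $y_\nu$ and $y_{\rm c}$ solve (4) with $\sigma=\sigma_\nu$ and $\sigma=0$, respectively. The map $\nu\mapsto y_\nu$ is continuous. Since $|\int_0^t\sigma_\nu|\le\ell$, integration by parts and Gronwall's inequality give

$$\|y_\nu-y_{\rm c}\|_\infty\le C/M.\tag{9}$$

Let $\Lambda_t$ be the affine function with $\Lambda_t(u_\pm(y_{\rm c}(t)))=\pm1$ whose gradient is parallel to the difference of these two controls. The gradients are uniformly bounded because $u_+\ne u_-$ on the compact set $\mathcal R$. Under Assumption 2, take $\Lambda_t=\Lambda$ instead. For $t\in I$, define

$$s(t;\bar x)\triangleq\Lambda_t\big(\pi(\max\{\gamma,0\}+t,\ y_{\rm c}(t);\ \theta)\big).\tag{10}$$

This function does not depend on $x$, and it is affine in the amplitude parameters. The next lemma shows that accuracy forces it to be nearly two-valued and correlated with $\sigma_\nu$.

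**Lemma 6.** There are $c_0,C_1,M_0>0$ such that the following holds. If $M\ge M_0$, $\bar x$ is admissible, and $e_1(\bar x,y_\nu)\le c_0/M$, then $s=s(\cdot;\bar x)$ satisfies

$$\langle W(s)\rangle<C_1/M,\qquad\langle\sigma_\nu s\rangle>1/8.\tag{11}$$

Under Assumption 2, it also satisfies

$$\langle1-|s|\rangle<C_1/M.\tag{12}$$

*Proof.* Let $c_0\le1$. The constants $C$ below do not depend on $c_0$. Write $y=y_\nu$, $x(t)=\phi(\gamma+t;\bar x)$, $u(t)=\pi(\gamma+t,x(t);\theta)$, and $\Delta\triangleq f(y,u)-\dot y$. Then

$$\Delta=\dot x-\dot y+f(y,u)-f(x,u).$$

Hence, for every Lipschitz $\varphi\colon[0,H]\to\mathbb R^n$ that vanishes at both endpoints, integration by parts gives

$$\Big|\int_0^H\varphi^\top\Delta\,{\rm d}t\Big|\le C(\|\varphi\|_\infty+\|\dot\varphi\|_\infty)\frac{c_0}M.\tag{13}$$

Write $\varrho=\varrho(y(t),u(t))$. Since $\dot y$ is a convex combination of $f(y,u_\pm(y))$, (3) implies $\lambda(y)^\top\Delta\ge\varrho^2$. Apply (13) with $\varphi=\chi\lambda(y)$, where $\chi\ge0$ is a fixed Lipschitz cutoff equal to one on $I$. This gives $\langle\varrho^2\rangle\le C/M$. Under Assumption 2, it also gives $\langle\varrho\rangle\le C/M$.

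Let $\iota(t)\in\{-1,1\}$ be the sign of the mode $u_\pm(y(t))$ nearest to $u(t)$, with ties resolved as $1$. Define

$$\psi(t)\triangleq\|\pi(\gamma+t,y_{\rm c}(t);\theta)-u(t)\|+\|y(t)-y_{\rm c}(t)\|.$$

By (1), the first term is at most $C\|x(t)-y_{\rm c}(t)\|$. It is also at most $\operatorname{diam}\mathcal U$. Thus (9) gives $\psi\le C$ and $\langle\psi\rangle\le C/M$. Since $|s-\iota|\le C(\varrho+\psi)$, we obtain

$$\langle(s-\iota)^2\rangle\le C/M.\tag{14}$$

Because $|s|\le C$, this proves the first inequality in (11). Under Assumption 2, we also obtain $\langle|s-\iota|\rangle\le C/M$, which proves (12).

Next, $\|\Delta-(\iota-\sigma_\nu)g_1(y)\|\le C\varrho$. Apply (13) with $\varphi=\sigma_\nu g_1(y)/\|g_1(y)\|^2$, which is bounded and $O(M)$-Lipschitz. This gives

$$|\langle\sigma_\nu(\iota-\sigma_\nu)\rangle|\le Cc_0+CM^{-1/2}.$$

By (8) and (14), $\langle\sigma_\nu s\rangle\ge1/4-Cc_0-CM^{-1/2}$. Choose $c_0$ small and $M_0$ large. ∎

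### C. Main Result

**Theorem 1.** Let Assumption 1 hold. There are $c,\varepsilon_0>0$, independent of the plan, such that the following statements hold whenever $0<\varepsilon\le\varepsilon_0$ and an $\varepsilon$-accurate regular selection exists.

*(a)* The numbers of amplitude and shape parameters satisfy

$$(d_{\rm s}+1)\big(1+\varepsilon d_{\rm a}\ln(1/\varepsilon)\big)\ge c/\varepsilon.\tag{15}$$

*(b)* Every plan has $d\ge c/\varepsilon$, and every fixed-basis plan has $d\ge c\,\varepsilon^{-2}/\ln(1/\varepsilon)$.

*(c)* Under Assumption 2, every convex-combination plan has $p\ge c\,\varepsilon^{-2}$.

*Proof.* Let $M\triangleq\lfloor c_0/\varepsilon\rfloor$ and $\eta\triangleq C_1/M$. Choose $\varepsilon_0$ so that $M\ge M_0$ and $\eta\le2^{-11}$.

Let $\mathcal O$ be the set of pairs $(y,\bar x)$ such that $s(\cdot;\bar x)$ satisfies (11) for every $\nu$ with $y_\nu=y$. The complement of $\mathcal O$ is the projection of a closed set along the compact factor $S^M$, so $\mathcal O$ is open. By Lemma 6, it contains the selection. It therefore contains the graph of a continuous map $y\mapsto\bar x(y)$.

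Define $s_\nu\triangleq s(\cdot;\bar x(y_\nu))$. This family is continuous and satisfies $\langle W(s_\nu)\rangle\le\eta$. It also satisfies (6), because (8) and (11) give

$$\langle|s_\nu-s_{-\nu}|\rangle\ge\langle\sigma_\nu s_\nu\rangle+\langle\sigma_{-\nu}s_{-\nu}\rangle>\tfrac14.$$

Let $Z(\nu)\in\mathbb R^{d_{\rm s}+1}$ be the component $(\zeta,\gamma)$ of $\bar x(y_\nu)$. On each set $X_z$ of Lemma 1, the functions $s_\nu$ lie in one linear space of dimension at most $d_{\rm a}+1$. Lemmas 1 and 4 give

$$M+1\le d_{\rm s}+1+(d_{\rm s}+2)\big[1+2^{24}\eta(d_{\rm a}+1)\ln(1+1/\eta)\big].$$

Since $1/M$ and $\eta$ are both of order $\varepsilon$, this proves *(a)*. Taking $d_{\rm a}=0$ and then $d_{\rm s}=0$ proves *(b)*, after decreasing $c$ and $\varepsilon_0$.

To prove *(c)*, replace each $\theta_i$ in (10) by its projection onto $\mathcal U$. This does not change $s$ at admissible states. Include (12) in the definition of $\mathcal O$, and construct $s_\nu$ as before, with $Z=\gamma$. On each $X_z$, write $\tau=\max\{z,0\}+t$. Then $s_\nu$ has the form in Lemma 5 with

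$$b_0(t)=\xi(\tau)\Lambda(u_{\rm b}(y_{\rm c}(t))),\qquad b_i(t)=[1-\xi(\tau)]\beta_i(\tau),$$

where $a_i$ is the value of $\Lambda$ at the projected $\theta_i$. Lemmas 1 and 5 give $M+1\le1+2(1+64C_1p/M)$, which proves *(c)*. ∎

We now turn to the closed loop. The feedback in [5] need not be continuous, so we allow any bounded function $v(t,\bar x,y)$ with $y\in\mathcal Y_2$. A *Krasovskii solution* for the reference $y$ is an absolutely continuous solution of (2) with $v$ replaced by the set

$$\bigcap_{\rho>0}\overline{\operatorname{co}}\;v\big(B_\rho(t,\bar x,y)\big),$$

where $B_\rho$ is the ball of radius $\rho$. This is the usual way to account for arbitrarily small errors in the arguments of a feedback [16]. For continuous $v$, these are the ordinary solutions.

**Corollary 1.** Let Assumption 1 hold, and let $0<\varepsilon\le\varepsilon_0$. Fix $\bar x_0$, a time $t_1>0$, and a bounded feedback $v$. Assume that for every $y\in\mathcal Y_2$, every Krasovskii solution from $\bar x_0$ has $\bar x(t_1)$ admissible and $e_1(\bar x(t_1),y)\le\varepsilon$. Then statements *(a)*–*(c)* of Theorem 1 hold.

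*Proof.* It suffices to show that the set $\Gamma$ of all these pairs $(y,\bar x(t_1))$ is a regular selection. Let $\mathbf f$ be the right side of (2). Choose a locally finite, locally Lipschitz partition of unity $\{\chi_i\}$ on $[0,t_1]\times\mathbb R^{\bar n}\times\mathcal Y_2$ whose supports have diameter less than $1/j$. Choose $w_i$ in the support of $\chi_i$, and let $\mathbf f_j\triangleq\sum_i\chi_i\mathbf f(w_i)$. This field is bounded and locally Lipschitz, so its solution $\bar x_j(\cdot;y)$ from $\bar x_0$ depends continuously on $y$.

Suppose that an open set $\mathcal O\supseteq\Gamma$ contains none of the graphs of $y\mapsto\bar x_j(t_1;y)$. Choose $y_j$ with $(y_j,\bar x_j(t_1;y_j))\notin\mathcal O$. Along a subsequence, $y_j\to y$, the solutions converge uniformly to some $\bar x$, and their derivatives converge weakly in $L^2$.

For each $\rho>0$, these derivatives eventually lie in $\overline{\operatorname{co}}\,\mathbf f(B_\rho(t,\bar x(t),y))$ for all $t$. By Mazur's lemma, so does $\dot{\bar x}(t)$ for almost all $t$. The $x$-component of $\mathbf f$ is continuous, so $\bar x$ is a Krasovskii solution. But $(y,\bar x(t_1))\notin\mathcal O$, which is a contradiction. ∎

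The constants do not depend on $t_1$ or on the bound on $v$, so neither a longer run nor a higher gain helps. Corollary 1 covers the convex program of [5] with bounded rate sets, for any dependence of its cost and constraints on $y$ and any bounded extension outside $\Psi$.

The bound is a worst-case statement and does not estimate how often a hard reference occurs. It also does not cover a controller that makes and stores a discrete choice, such as an initial plan found by global optimization.

## V. Matching Constructions

This section does not use Assumptions 1 and 2. Part *(b)* below is a version of the known first-order estimates [7], [8], and the use of switching times as parameters in *(c)* is classical [17]. In the remaining parts, and in *(c)*, the point to verify is continuity in the reference.

**Theorem 2.** There is $C>0$ such that, for every $\varepsilon\in(0,1)$, each of the following cases admits a plan with closed convex $\Theta$ and a map $\theta\colon\mathcal Y\to\Theta$ satisfying $e_\infty((x_*,\theta(y),0),y)\le\varepsilon$ for all $y\in\mathcal Y$.

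*(a)* The plan uses $p\le C\varepsilon^{-2}$ equally spaced degree-one B-splines, and the map is continuous.

*(b)* The plan is a convex-combination plan with $p\le C/\varepsilon$, and the map need not be continuous.

*(c)* The plan is smooth, has $d_{\rm a}+d_{\rm s}\le C/\varepsilon$, and the map is continuous.

*(d)* If $f=f_0(x)+f_1(x)u$ with Lipschitz $f_0,f_1$, then *(a)* holds with $p\le C/\varepsilon$.

In each case, the selected plan can be made equal to a prescribed $u_{\rm e}\in\mathcal U$ for $\tau\ge H+\varepsilon$.

*Proof.* By Gronwall's inequality, the trajectory from $x_*$ under an admissible control $w$ is within $C\operatorname{res}(w)$ of $y$, where

$$\operatorname{res}(w)\triangleq\max_{t\le H}\Big\|\int_0^t[f(y,w)-\dot y]\,{\rm d}\tau\Big\|.$$

Changing $w$ on a set of measure $\mu$ changes this residual by $O(\mu)$. It suffices to obtain residual $O(1/N)$ and then take $N$ of order $1/\varepsilon$.

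Let $\ell\triangleq H/N$, $t_j\triangleq j\ell$, and $y_j\triangleq y(t_j)$. Let $v_j$ be the point of $\operatorname{co}f(y_j,\mathcal U)$ nearest to $(y_{j+1}-y_j)/\ell$. Then $v_j$ is continuous in $y$ and is within $O(\ell)$ of that quotient. Hence $\operatorname{res}(w)=O(\ell)$ whenever

$$\max_{k\le N}\Big\|\sum_{j<k}\int_{t_j}^{t_{j+1}}[f(y_j,w)-v_j]\,{\rm d}\tau\Big\|=O(\ell).\tag{16}$$

All step controls below are extended by $u_{\rm e}$ on $[H,\infty)$.

To prove *(b)*, we use the Bárány–Grinberg theorem [18]: if sets in the unit ball of $\mathbb R^n$ each contain $0$ in their convex hull, then one vector can be chosen from each so that all partial sums have norm at most $2n$. Applied to scaled copies of $f(y_j,\mathcal U)-v_j$, it gives a control $w$ that is constant on each cell and satisfies (16). Let the basis functions be the averages over $[\tau,\tau+N^{-2}]$ of the indicators of the $N$ cells and of $[H,\infty)$. With the values of $w$ as coefficients, the plan differs from $w$ on a set of measure at most $1/N$.

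For the other parts, we first construct a step control that depends continuously on $y$. Apply (F), with diameter at most $\ell$, to the compact set

$$\mathcal Z\triangleq\{(x,v):x\in\mathcal R,\ v\in\operatorname{co}f(x,\mathcal U)\}\subset\mathbb R^{2n}.$$

In each covering set, choose a point of $\mathcal Z$ and a Carathéodory representation of its velocity by $n+1$ weights and controls. On the union of one class, these data define a continuous map into the product of a simplex and $\mathcal U^{n+1}$. Since that product is compact and convex, the map extends continuously to $\mathbb R^{2n}$.

Multiply the weights by a partition of unity on $\mathcal Z$ subordinate to the classes. We obtain $K\triangleq(2n+1)(n+1)$ continuous weights $\alpha_i\ge0$ that sum to one, and continuous controls $u_i\in\mathcal U$, such that

$$\Big\|\sum_{i=1}^K\alpha_i(x,v)f(x,u_i(x,v))-v\Big\|=O(\ell)\quad\text{on }\mathcal Z.$$

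On cell $j$, let $w_y$ take the values $u_i(y_j,v_j)$ in order, for the durations $\ell\alpha_i(y_j,v_j)$. Then $w_y$ satisfies (16). Its values and its $KN$ switching times, some of which may coincide, are continuous in $y$.

To prove *(c)*, use these values as amplitude parameters and the ordered switching times as shape parameters. Define the plan by replacing each unit step with a fixed smooth monotone step of width $N^{-2}$. The plan is $\mathcal U$-valued and differs from $w_y$ on a set of measure $O(1/N)$.

To prove *(a)*, let the knot spacing be $h\triangleq T/(p-1)$, and keep the plan constant after the last knot. Take the coefficient at knot $ih$ to be the mean of $w_y$ over $[ih,(i+1)h]$. It belongs to $\mathcal U$ and is continuous in $y$. The spline equals $w_y$ at all points farther than $2h$ from a switching time. Its residual is therefore $O(1/N+Nh)$, and we take $p=N^2+1$.

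To prove *(d)*, use the same spline with $p=N+1$. The trapezoidal rule gives $\int_0^t(u_{\rm p}-w_y)\,{\rm d}\tau=O(h)$ uniformly in $t$. Since $f_1(y(\cdot))$ is Lipschitz, integration by parts shows that the two residuals differ by $O(h)$. ∎

Theorems 1 and 2 determine the exact order for unrestricted plans under Assumption 1 and for convex-combination plans under Assumption 2. For general fixed bases, they leave a factor $\ln(1/\varepsilon)$, which we have not removed. Inequality (15) also shows that the single time shift in [5] cannot replace movable switching times: if $d_{\rm a}=O(1/\varepsilon)$, then $d_{\rm s}=\Omega(\varepsilon^{-1}/\ln(1/\varepsilon))$.

## VI. Application to Terrain Following

The preceding results concern the predicted flow. This section shows that they can also limit the executed motion. Consider

$$f(x,u)=(1,\ u_1,\ u_1^2-1-u_2),\qquad\mathcal U=[-1,1]\times[0,20],$$

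where $x_1$ is distance, $x_2$ is lateral position, and $x_3$ is altitude. The vehicle holds its altitude only in the two modes $u=(\pm1,0)$, and it cannot climb.

A *map* is a 1-Lipschitz function $r\colon[0,1]\to\mathbb R$ with $r(0)=0$, extended by constants. It describes the floor of a V-shaped valley that ends at $x_1=1$. Let

$$\mathcal C_{\rm b}\triangleq\{x:x_1\ge1,\ x_3\ge0\},\qquad\mathcal C_{\rm s}\triangleq\mathcal C_{\rm b}\cup\{x:x_3\ge|x_2-r(x_1)|\}.$$

The backup control $u_{\rm b}\triangleq(1,0)$ makes $\mathcal C_{\rm b}$ forward invariant. Let $T=3$, $\delta=1/2$, and $x(0)=(-1,0,10)$.

A controller consists of a plan, an initial pair $(\theta_0,\gamma_0)$, and a bounded feedback $v(t,\bar x,r)$. Only the feedback depends on the map. The controller *descends to $\varepsilon$* if, for every map, every Krasovskii solution stays in $\Psi$ on $[0,1]$ and satisfies $x_3(1)\le\varepsilon$.

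**Theorem 3.** As $\varepsilon\to0$, the least number of parameters of a controller that descends to $\varepsilon$ is:

*(a)* of exact order $\varepsilon^{-2}$ among convex-combination plans;

*(b)* $\Omega(\varepsilon^{-2}/\ln(1/\varepsilon))$ and $O(\varepsilon^{-2})$ among fixed-basis plans;

*(c)* of exact order $\varepsilon^{-1}$ among all plans.

*Proof.* For the lower bounds, take $x_*=0$ and $H=1$. Assumption 2 holds with $u_\pm=(\pm1,0)$, with $\Lambda(u)=u_1$, and with $\lambda$ a large multiple of $(0,0,-1)$. The set $\mathcal Y_2$ consists exactly of the references $y(t)=(t,r(t),0)$.

Suppose that a controller descends to $\varepsilon$. Since $x_1(1)=0$ and altitude never increases, the predicted flow of $\bar x(1)\in\Psi$ satisfies $|x_2-r(x_1)|\le x_3\le\varepsilon$ during its first time unit. Thus $e_1(\bar x(1),y)\le\sqrt2\,\varepsilon$, and Corollary 1 gives all three lower bounds.

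For the upper bounds, let $\varepsilon'\triangleq\varepsilon/6\le1/8$. Apply Theorem 2*(a)* or 2*(c)* to the system with $u_2=0$, using $x_*=x(0)$, $H=2$, accuracy $\varepsilon'$, and final value $u_1=1$. For the reference $(\tau-1,r(\tau-1),10)$, this gives a lateral plan that is continuous in $r$. Its lateral error is at most $\varepsilon'$ on $[0,2]$, and its total altitude loss is at most $2\varepsilon'$.

Let the second component of the plan be $a\,b(\tau)$ with $a\in[0,20]$. Here $b$ is continuous, takes values in $[0,1]$, is supported in $[1/4,1]$, and has integral at least $1/2$. In the B-spline case, we take $b$ to be a sum of basis functions, so the full plan is again a B-spline plan.

Start from any admissible parameter with $a=0$, and let $\gamma_0=0$ and $\dot\gamma=1$. During $[0,\varepsilon']$, move the lateral parameters linearly to their selected values. During $[\varepsilon',2\varepsilon']$, raise $a$ linearly until $a\int b=10-6\varepsilon'$. Then hold $\theta$ fixed. This feedback is bounded, continuous in $r$, and piecewise constant in $t$, so its Krasovskii solution is unique. Convexity of $\Theta$ ensures admissibility.

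At each time, join the executed trajectory to the current predicted flow. In the first phase, the joined trajectory has $x_3\ge7$, and it has $|x_2-r(x_1)|\le3$ while $x_1\le1$. Afterwards, its lateral control differs from the selected plan only on $[0,\varepsilon']$. Its lateral error while $x_1\le1$ is then at most $3\varepsilon'$, and its altitude loss due to $u_1$ is at most $3\varepsilon'$. Hence $x_3\ge3\varepsilon'$ throughout.

In both cases, the predicted flow lies in $\mathcal C_{\rm s}$ and ends in $\mathcal C_{\rm b}$. The dive is complete at $t=1$, so $x_3(1)\le6\varepsilon'=\varepsilon$. ∎

These upper bounds use scheduled parameter rates, and we do not claim that the optimization in [5] finds the same plans. With $p$ terms, no convex-combination plan and bounded update law can guarantee an altitude below order $p^{-1/2}$ in this example. With the same order of parameters, movable switching times guarantee order $p^{-1}$.
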